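# Convergence and Complexity of Sequential Projection for Doubly Sparse Regularized Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly projected proximal algorithm of He, Ali and Darlington fits a regression model whose groups are the neighborhoods of a predictor graph. It saves time by replacing the projection onto an intersection of norm balls with one sweep of projections onto the individual balls. We ask for which designs the resulting algorithm converges, whatever the graph. A sweep can only shrink coordinates, yet we show that sweeps locally imitate every nonexpansive map. We deduce that convergence is guaranteed exactly when the Gram matrix has condition number at most 3/2, and we find the corresponding threshold for every limiting momentum. A second transition occurs at condition number 2. Up to this value the algorithm has a unique, easily computed fixed point. Beyond it the fixed points can approximate any compact set, and finding one is PPAD-hard, even with orthogonal predictors.

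*Keywords:* Graphical model, Projection onto convex sets, FISTA, Nonexpansive map, PPAD

## 1 Introduction

Regression models with many correlated predictors are commonly fitted with a penalty that selects groups of variables. The latent group LASSO of Jacob et al. (2009) allows the groups to overlap, and Yu and Liu (2016) took them to be the neighborhoods of a predictor graph. Stephenson et al. (2019) added sparsity within groups and fitted their model by duplicating predictors. For the latent group LASSO, duplication can be avoided, since the proximal step is the residual of a projection onto an intersection of convex sets (Villa et al., 2014).

He, Ali and Darlington (2026) take this route for their doubly sparse SGLIG model, using the accelerated method FISTA of Beck and Teboulle (2009). Finding a Dykstra-type computation of the projection too slow, they project onto the sets one after another. We call this a *sweep*. A sweep generally misses the nearest point of the intersection (Boyle and Dykstra, 1986). Its error does not vanish along the iterations, so the convergence theory of inexact proximal methods (Schmidt et al., 2011) does not apply. It is therefore unclear when the algorithm converges at all.

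Two lines of work are closest to this question. The first concerns plug-and-play methods, which replace a proximal operator by a general map. Theorem 1 of Ryu et al. (2019) implies convergence in our setting when there is no momentum and the condition number is below 2. It gives no converse, and a counterexample with a general map would say nothing about sweeps. The second concerns 1-Lipschitz neural networks, which Goujon (2026) and Murari et al. (2026) proved to approximate all nonexpansive maps. Their networks may use arbitrary matrices of norm at most one. A sweep can only clip coordinates or multiply a set of them by a common positive factor. We show that these operations are already enough.

This paper has three aims:

1. Determine which maps a sweep can imitate locally;
2. Find the exact range of condition numbers for which the algorithm converges on every graph; and
3. Determine when its fixed points are unique and when they are hard to compute.

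Section 2 sets notation. Section 3 describes the algorithm and states the results. Section 4 gives an example with two predictors, and Section 5 concludes. The proofs are in Appendix A.

## 2 Background

### 2.1 Regularized Regression on a Predictor Graph

Let $X$ be a nonzero $n\times p$ design matrix, $Y$ the response, and $G$ an undirected graph on $\{1,\dots,p\}$. The neighborhood $\mathcal N_i$ consists of $i$ and its neighbors. Put $d_i=|\mathcal N_i|$ and $d=\max_i d_i$. The SGLIG model minimizes

$$\frac1{2n}\|Y-X\beta\|^2+\lambda^*\sum_{i=1}^p\Big\{\alpha w_i\|V^{(i)}\|+(1-\alpha)\sqrt{d_i}\,\|V^{(i)}\|_1\Big\},$$

where $\beta=\sum_iV^{(i)}$, each $V^{(i)}$ is supported on $\mathcal N_i$, and the $w_i$ are weights.

Unmarked norms are Euclidean or spectral. The vector $h_A$ agrees with $h$ on $A$ and vanishes elsewhere, and $[h]_k$ denotes the first $k$ coordinates of $h$. Shorter vectors are padded with zeros when necessary, and $\mathbf 1=(1,\dots,1)\in\mathbb R^k$.

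### 2.2 Projections

A map is *nonexpansive* if it is 1-Lipschitz. The projection $P_C$ onto a closed convex set satisfies the stronger inequality

$$\|P_Ch-P_Ch'\|^2+\|(h-P_Ch)-(h'-P_Ch')\|^2\le\|h-h'\|^2.\tag{1}$$

For a half-space $H=\{x:\langle\nu,x\rangle\le b\}$ with $\|\nu\|=1$, we have $P_Hx=x-(\langle\nu,x\rangle-b)_+\nu$. We call $|b|$ the *offset* of $H$. A projection onto a hyperplane is a product of two half-space projections.

### 2.3 The Pure-Circuit Problem

PPAD is the class of search problems for which computing a Nash equilibrium is complete. An instance of Pure-Circuit has $k$ variables with values in $\{0,1,\perp\}$, each the output of exactly one gate.

- A NOR gate has two inputs and one output. The output must be 1 if both inputs are 0, and 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$.

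Finding an assignment that satisfies all gates is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

## 3 Methodology

### 3.1 The Sweep

Given positive radii $\tau_i$ and $\xi_i$, let

$$C_i=\{h:\|h_{\mathcal N_i}\|\le\tau_i\},\qquad D_i=\{h:\|h_{\mathcal N_i}\|_\infty\le\xi_i\},\qquad K=\bigcap_i(C_i\cap D_i).$$

In SGLIG the radii are proportional to $\alpha w_i$ and $(1-\alpha)\sqrt{d_i}$. The sweep $T$ visits the nodes in a fixed order, and at node $i$ applies $P_{D_i}$ and then $P_{C_i}$ (He et al., 2026, Sections 3.3 and 3.4). Write $S(h)=h-T(h)$.

Each projection preserves signs and does not increase the absolute value of any coordinate. Hence $\|S(h)\|\le\|h\|$, and a constraint that holds at some stage continues to hold. In particular $T(h)\in K$, so further sweeps change nothing. Skipping the constraints that $h$ already satisfies, as the active group rule of He et al. does, also changes nothing.

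### 3.2 The Doubly Projected Proximal Algorithm

Let $\Sigma=X^TX/n$ have largest eigenvalue $\sigma$ and condition number $\kappa\in[1,\infty]$. Put

$$B=I-\Sigma/\sigma,\qquad c=X^TY/(n\sigma),\qquad\rho=\|B\|=1-1/\kappa .$$

Starting from $\beta^{-1}=\beta^0$, the algorithm is

$$\beta^{m+1}=S\big(B\{(1+\theta_m)\beta^m-\theta_m\beta^{m-1}\}+c\big).\tag{2}$$

A *fixed point* is a solution of $\beta=S(B\beta+c)$. We make one assumption.

**(A1)** The momentum coefficients $\theta_m\in[0,1]$ are prescribed and converge to a limit $\theta$.

The FISTA coefficients used by He et al. have $\theta=1$.

### 3.3 Theoretical Properties of the Algorithm

Every sweep is nonexpansive. Our first result is a local converse, up to a constant shift.

**Theorem 3.1.** *Let $F:\mathbb R^k\to\mathbb R^k$ be nonexpansive and let $R,\delta>0$. There are a bipartite graph, a visiting order, a vector $u\in[0,\infty)^p$ with $[u]_k=\mathbf 1$, and a number $t$, such that for every sufficiently small $\epsilon>0$ the radii can be chosen to give*

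$$\Big\|\frac{[T(u+\epsilon x)-u]_k}{\epsilon}+t\mathbf 1-F(x)\Big\|\le\delta\qquad\text{for all }x\in\mathbb R^k,\ \|x\|\le R.\tag{3}$$

Some shift is unavoidable, because a sweep cannot increase a positive coordinate. To state the consequence for convergence, define

$$\kappa^*(\theta)=\begin{cases}2,&0\le\theta\le1/3,\\[4pt]\dfrac{9\theta^2+2\theta+1}{9\theta^2-2\theta+1},&1/3\le\theta\le1.\end{cases}$$

**Theorem 3.2.** *Assume (A1).*

*(i) If $\kappa\le\kappa^*(\theta)$, then for every sweep, response and starting point, the iterates (2) converge geometrically to the unique fixed point.*

*(ii) For every $\kappa>\kappa^*(\theta)$ there are a sweep and data with condition number $\kappa$ for which the iterates started at zero are bounded and do not converge. This persists under all sufficiently small changes of $\Sigma$, $X^TY/n$ and the radii.*

For FISTA the threshold is $\kappa^*(1)=3/2$. The limit in (i) need not be the penalized estimator. Part (i) is an argument of circle-criterion type (compare Lessard et al., 2016), and the main content of the theorem is that sweeps attain this bound. Failure also occurs with a correctly specified graph and degree-based weights.

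**Corollary 3.3.** *For every $\kappa_0>3/2$ there are a graph $G$, a number $\lambda>0$ and a Gaussian linear model with the following properties. The predictors have conditional independence graph $G$, and their covariance has condition number below $\kappa_0$. With $\tau_i=\lambda\sqrt{d_i}$, $\xi_i=2\lambda\sqrt{d_i}$ and the FISTA coefficients, almost surely for all large $n$ the iterates started at zero do not converge.*

These radii correspond to $w_i=\sqrt{d_i}$ and $\alpha=1/3$. One might hope to keep the sweep and reach a fixed point by a better outer iteration. The next theorem shows how far this can succeed.

**Theorem 3.4.**

*(i) If $\kappa\le2$, the map $\beta\mapsto S(B\beta+c)$ is a contraction with factor $2d/(2d+1)$.*

*(ii) Let $2<\kappa<\infty$ and let $Z\subset\mathbb R^k$ be nonempty and compact. There are sweeps and data, with $\Sigma$ diagonal of condition number $\kappa$, for which a translated and dilated copy of $\{[\beta]_k:\beta\text{ is a fixed point}\}$ is arbitrarily close to $Z$ in Hausdorff distance.*

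*(iii) Fix a rational $\kappa>2$. Given a sweep with rational radii, rational $B$ and $c$, and a tolerance $\varepsilon_0>0$, it is PPAD-hard to find $\beta$ with $\|\beta-S(B\beta+c)\|_\infty\le\varepsilon_0$. This holds with $\Sigma$ diagonal of condition number $\kappa$ and with $1/\varepsilon_0$ polynomial in $p$.*

With $P_K$ in place of $T$, the fixed points would be the minimizers of a convex function, so the hardness is caused by the sweep.

There is a separate issue with the set $K$. The dual ball of $\tau\|\cdot\|+\xi\|\cdot\|_1$ is the Minkowski sum of an $l_2$ ball and an $l_\infty$ ball, whereas Lemma 1 of He et al. uses an intersection. Theorem 3.2 remains true for sweeps over the Minkowski sums, as explained in Appendix A.4.

## 4 Numerical Example

Take two predictors joined by an edge, with $\tau_i=5\sqrt2$, $\xi_i=7$ and

$$\Sigma=\frac1{41}\begin{pmatrix}5&-12\\-12&37\end{pmatrix},\qquad c=(7,1).$$

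Here $\sigma=1$ and $\kappa=41$. Since $c\in K$, the vector $\beta=0$ is a fixed point. With the exact projection it is the only one, by strict convexity.

Now take $\beta=(26,4)$, so that $B\beta+c=(31,9)$. The nearest point of $K$ is approximately $(6.79,1.97)$. The sweep instead clips to $(7,7)$ and rescales to $(5,5)$. Thus $S(31,9)=(26,4)$ is a second fixed point. Because $T$ is constant near $(31,9)$, this point attracts nearby iterates of the algorithm without momentum. The selected model is empty or full according to the starting point.

## 5 Conclusion

The doubly projected proximal algorithm is guaranteed to converge on every graph only for $\kappa\le3/2$. Reducing the limiting momentum to $1/3$ extends the range to $\kappa\le2$. Beyond that, no polynomial-time method finds its fixed points on all graphs unless all of PPAD is solvable in polynomial time.

These are worst-case results. The graphs in the proofs are large, and the oscillations are small relative to the radii. We make no claim about the data sets or the covariance-based weights used by He et al. The exact threshold for graphs of a given maximum degree remains open.

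## Appendix A: Detailed Derivations

### A.1 Convergence Below the Threshold

The first lemma is the usual bound for compositions of averaged maps (Combettes and Yamada, 2015), with the number of factors replaced by the number that affect one coordinate.

**Lemma 1.** *For all $h,h'$,*

$$\langle S(h)-S(h'),h-h'\rangle\ge\Big(\frac12+\frac1{4d}\Big)\|S(h)-S(h')\|^2.$$

*Proof.* Let $w_l$ be the difference between the images of $h$ and $h'$ after $l$ projections, and put $s=w_0-w_{2p}=S(h)-S(h')$. Each coordinate is changed by at most $2d$ projections. By the Cauchy–Schwarz inequality and (1),

$$\|s\|^2\le2d\sum_l\|w_{l-1}-w_l\|^2\le2d\big(\|w_0\|^2-\|w_0-s\|^2\big).$$

Rearranging gives the claim. ∎

Thus $S$ is $4d/(2d+1)$-Lipschitz. Since $\kappa\le2$ means $\rho\le1/2$, this proves Theorem 3.4(i).

Next, define

$$\mu=\max_\phi\{(1+\theta)\cos\phi-\theta\cos2\phi\}.$$

Maximizing a quadratic in $\cos\phi$ gives $\mu=1$ for $\theta\le1/3$, and $\mu=\theta+(1+\theta)^2/(8\theta)$ otherwise. Therefore

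$$\kappa\le\kappa^*(\theta)\iff2\rho\mu\le1.\tag{4}$$

**Proof of Theorem 3.2(i).** As $\kappa\le2$, there is a unique fixed point $\beta^*$. Put $e_m=\beta^m-\beta^*$ and $y_m=B^{1/2}e_m$, so that $\|y_m\|^2\le\rho\|e_m\|^2$. Lemma 1 gives

$$\Big(\frac12+\frac1{4d}\Big)\|e_{m+1}\|^2\le\langle y_{m+1},(1+\theta_m)y_m-\theta_my_{m-1}\rangle .$$

Sum over $s\le m<s'$ and write $E=\sum_{s<m\le s'}\|e_m\|^2$. On the right, replace $y_m$ by zero outside $s<m\le s'$, and then replace $\theta_m$ by $\theta$. By Parseval's identity and (4), the resulting sum is at most $\mu\rho E\le E/2$. Accounting for the two replacements, we obtain

$$\frac E{4d}\le\sqrt E\,\big(3\|e_s\|+\|e_{s-1}\|\big)+2E\sup_{m\ge s}|\theta_m-\theta| .$$

For large $s$ the last term is at most $E/(8d)$. Letting $s'\to\infty$ shows that the tails $E_s=\sum_{m>s}\|e_m\|^2$ are finite and satisfy $E_s\le640d^2(E_{s-2}-E_s)$. Hence they decay geometrically. ∎

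### A.2 Products of Half-Space Projections

The next lemma is a variant of the theorem of Goujon (2026), and we do not claim it as new. We include a proof because we need a plain product of projections. The rotating configuration goes back to Alexander (1985), and slow rotation by projections appears in Hundal (2004).

**Lemma 2.** *For every nonexpansive $F:\mathbb R^k\to\mathbb R^k$ and $R,\delta>0$, some product $\Psi$ of half-space projections in $\mathbb R^{2k+2}$ satisfies $\|[\Psi(x)]_k-F(x)\|\le\delta$ for $\|x\|\le R$.*

*Proof.* By nonexpansiveness it suffices to treat a finite net $x_1,\dots,x_J$. Multiplying $F$ by a constant slightly below 1, we may assume that it is a strict contraction. For large $L$, set

$$a_i=\big(x_i,0,\sqrt{L^2-\|x_i\|^2},0\big),\qquad b_i=\big(0,F(x_i),0,\sqrt{L^2-\|F(x_i)\|^2}\big).$$

The square roots equal $L+O(1/L)$, so $\|b_i-b_j\|\le\|a_i-a_j\|$. All these vectors have norm $L$, and hence $\langle b_i,b_j\rangle\ge\langle a_i,a_j\rangle$. The curves $z_i(\phi)=a_i\cos\phi+b_i\sin\phi$ satisfy, on $[0,\pi/2]$,

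$$\langle z_j'(\phi),z_i(\phi)\rangle=\sin\phi\cos\phi\,\big(\langle b_i,b_j\rangle-\langle a_i,a_j\rangle\big)\ge0.\tag{5}$$

Let $\omega=\pi/(2N)$. In round $r=0,\dots,N-1$, project successively onto $\{w:\langle z_j'(r\omega),w\rangle\ge0\}$ for $j=1,\dots,J$. Start at $w_0=a_i$. Let $w_r$ be the point before round $r$, and $\ell_r$ the distance travelled in that round.

By (5), the inner product with $z_i(r\omega)$ does not decrease during the round. The path visits the $i$th half-space, so $\langle w_{r+1},z_i'(r\omega)\rangle\ge-L\ell_r$. Consequently

$$\langle w_{r+1},z_i((r+1)\omega)\rangle\ge\cos\omega\,\langle w_r,z_i(r\omega)\rangle-\omega L\ell_r .$$

The half-spaces contain the origin, so by (1) the squared step lengths sum to at most $L^2$. Thus $\sum_r\ell_r\le L\sqrt{NJ}$, and

$$\langle w_N,b_i\rangle\ge L^2\big(\cos^N\omega-\omega\sqrt{NJ}\big)\to L^2\qquad(N\to\infty).$$

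As $\|w_N\|\le L$, we get $w_N\to b_i$.

Now move the origin to $(0,0,L,0)$ and finish by projecting the last two coordinates to zero. The product sends each $(x_i,0,0,0)$ arbitrarily close to $(0,F(x_i),0,0)$. Applying the same construction to the identity map, with the two blocks exchanged, returns the result to the first block. ∎

### A.3 Imitation of Half-Spaces by Neighborhoods

Theorem 3.1 follows from Lemma 2 and the following lemma. Its quantitative part is needed only for Theorem 3.4(iii).

**Lemma 3.** *Let $\Psi$ be a product of $N$ half-space projections in $\mathbb R^q$, let $k\le q$, and let $v\in\mathbb R^k$. Then Theorem 3.1 holds for $F(x)=[\Psi(x)]_k+v$.*

*Suppose that $N,q,R,1/\delta,\|v\|$ and all offsets are at most $\Lambda$. Then $p,\|u\|,|t|$ and $1/\epsilon$ can be taken polynomial in $\Lambda$. A rational instance can be computed in time polynomial in $\Lambda$ from inverse-polynomial approximations to $v$ and the half-spaces.*

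*Proof.* We use two facts throughout. Errors in a product of nonexpansive maps add. Also, a half-space projection increases the norm by at most its offset, so all intermediate points lie in a ball of polynomial radius.

Each coordinate will carry a weight $u_j\ge1$, and the first $q$ weights equal 1. Call a projection *elementary* if its target is a half-space $\{\langle u_A,w\rangle\le b\}$ or a hyperplane $\{\langle u_A,w\rangle=0\}$, for a nonempty set $A$ of coordinates. New coordinates always start at zero.

*Step 1: arbitrary half-spaces from elementary projections.* After rounding its normal, we may assume that a given factor of $\Psi$ projects onto $H=\{\langle a,x\rangle\le b\}$, where $a\ne0$ has polynomially bounded integer entries. Introduce $s=q+\|a\|_1+1$ new coordinates $\bar z_j,z_{jl},z_0$, each of integer weight $M\ge s$. Consider the $s$ elementary hyperplanes

$$\begin{aligned}x_j+M\bar z_j&=0&&(1\le j\le q),\\x_j+Mz_{jl}&=0&&(a_j>0,\ 1\le l\le a_j),\\M\bar z_j+Mz_{jl}&=0&&(a_j<0,\ 1\le l\le|a_j|),\\Mz_0+M\textstyle\sum_{j,l}z_{jl}&=0.\end{aligned}$$

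Their intersection has the form $W=\{(x,Lx/M):x\in\mathbb R^q\}$, where $L$ is a matrix with $\|L\|\le s$. On $W$ we have $Mz_0=\langle a,x\rangle$. Let $H'$ be the elementary half-space $\{Mz_0\le b\}$.

The vector $y=[P_{W\cap H'}(x,0)]_q$ minimizes $\|y-x\|^2+\|Ly\|^2/M^2$ over $H$. Comparing it with $P_Hx$ gives

$$\|y-P_Hx\|^2\le\|y-x\|^2-\|P_Hx-x\|^2\le s^2\|P_Hx\|^2/M^2.$$

A polynomial $M$ makes this error as small as required. It remains to approximate $P_{W\cap H'}$ by elementary projections.

Let $e$ be the unit vector of the coordinate $z_0$. For $w\in W$,

$$P_WP_{H'}w=w-(\langle e,w\rangle-b/M)_+P_We .$$

Each such step moves along the normal of $W\cap H'$ within $W$, and multiplies the constraint violation by $1-\|P_We\|^2$. Testing $e$ against $(a,La/M)\in W$ gives $\|P_We\|\ge1/(2M)$. Hence $(P_WP_{H'})^jP_W$ converges to $P_{W\cap H'}$ geometrically, with ratio at most $1-1/(4M^2)$.

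Finally, we approximate $P_W$ by powers of the product $Q$ of the $s$ hyperplane projections, as in Kaczmarz's method. Let $\Gamma$ be the coefficient matrix of the equations. Its columns for the new coordinates form $M(I+E)$, where $E$ is a zero-one matrix with $E^3=0$. Thus $\|(I+E)^{-1}\|\le3s^2$, and

$$\|\Gamma w\|\ge M\|w\|/(3s^2)\qquad(w\perp W).$$

Let $\ell$ be the distance travelled by $w$ under the factors of $Q$. Every hyperplane is within $\ell$ of $w$, and each row of $\Gamma$ has norm at most $M\sqrt s$. So $\|\Gamma w\|\le Ms\ell$, and

$$\|w\|^2-\|Qw\|^2\ge\ell^2/s\ge\|w\|^2/(9s^7)\qquad(w\perp W).$$

Since $Q$ fixes $W$ and preserves $W^\perp$, polynomially many repetitions suffice.

We apply this construction to every factor of $\Psi$, with new coordinates each time. This gives an elementary product of polynomial length whose first $q$ coordinates approximate $\Psi$.

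*Step 2: removing the hyperplanes.* Let $w_l(x)$ be the point after $l$ elementary projections, and let $R'$ bound all $\|w_l(x)\|$ for $\|x\|\le R$. We construct elementary half-space projections whose partial products equal $w_l(x)-y_l$, where $y_0=0$ and $y_l$ does not depend on $x$.

If the $l$th target is a half-space, translate it by $-y_{l-1}$ and put $y_l=y_{l-1}$. If it is a hyperplane with unit normal $\nu=u_A/\|u_A\|$, use instead

$$\{w:\langle\nu,w+y_{l-1}\rangle\le-R'\}.$$

Since $\langle\nu,w_{l-1}(x)\rangle\ge-R'$, this projection subtracts $(\langle\nu,w_{l-1}(x)\rangle+R')\nu$. The claim holds with $y_l=y_{l-1}+R'\nu$. The shifts grow at most linearly, so all offsets remain polynomial.

*Step 3: equalizing the shift.* The first $k$ output coordinates now approximate $F(x)-v-[y]_k$, where $y$ is the final shift. Choose an integer $t$ with $t_j=t-v_j-y_j\ge0$ for all $j\le k$. For each $j$, take a new coordinate $z$ of large weight $M$, and project onto

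$$\{w_j+Mz\le-t_j(1+M^2)\}.$$

This lowers $w_j$ by $t_j$, with error at most $|w_j|/(1+M^2)$. The output now approximates $F(x)-t\mathbf 1$.

*Step 4: passing to a graph.* Each target has the form $H=\{\langle\nu,w\rangle\le b\}$ with $\nu=u_A/\|u_A\|$. Associate with it the set $C=\{\|h_A\|\le\tau\}$, where $\tau=\|u_A\|+\epsilon b$. Its projection is

$$P_Ch=h-(\|h_A\|-\tau)_+\,h_A/\|h_A\| .$$

Take $h=u+\epsilon w$ with $\epsilon(\|w\|+|b|)\le1/2$. Since $\|u_A\|\ge1$,

$$\|h_A\|=\|u_A\|+\epsilon\langle\nu,w\rangle+O(\epsilon^2\|w\|^2),\qquad h_A/\|h_A\|=\nu+O(\epsilon\|w\|),$$

with absolute constants. Therefore

$$P_C(u+\epsilon w)=u+\epsilon P_Hw+O\big(\epsilon^2(\|w\|+|b|)^2\big).\tag{6}$$

Create a *value node* for each coordinate. For each projection, create a *control node* with $u$-coordinate zero, adjacent to the corresponding set $A$ and with $l_2$ radius $\tau$. Visit the control nodes in the order of the product, and then the value nodes. Take all remaining radii larger than $\|u\|+\epsilon R$, so that their projections have no effect.

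The control coordinates stay zero, and summing (6) proves (3) for all $\epsilon$ below an inverse polynomial. The projections are Lipschitz in their radii, so it suffices to compute the radii to inverse-polynomial accuracy from the formulas above. ∎

### A.4 Failure of Convergence Above the Threshold

We first construct a planar recursion that fails to converge even when every step is perturbed. Write $v_m=(1+\theta_m)x_m-\theta_mx_{m-1}$.

**Lemma 4.** *Assume (A1) and $2\rho\mu>1$. There are $\Phi:\mathbb C\to\mathbb C$, $x_0\in\mathbb C$ and $R_0,\delta_0>0$ such that $v\mapsto\Phi(v)-\rho v$ is $\rho$-Lipschitz and the following holds. Every finite or infinite sequence with $x_{-1}=x_0$ and*

$$|x_{m+1}-\Phi(v_m)|\le\delta_0\tag{7}$$

*is bounded by $R_0$, and no such infinite sequence converges.*

*Proof.* *The linear part.* Choose $r=e^{i\phi}$, with $0<\phi<\pi$, so that the number $z$ defined by

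$$1/z=(1+\theta)r^{-1}-\theta r^{-2}$$

satisfies $2\rho\operatorname{Re}(1/z)>1$. Equivalently, $|z-\rho|<\rho$. The number $z$ is not real, because

$$\operatorname{Im}(1/z)=-\sin\phi\,(1+\theta-2\theta\cos\phi)<0.$$

The roots of $w^2=z\{(1+\theta)w-\theta\}$ are $r$ and $r'=\theta z/r$. We have $|r'|<1$, since $|1/z|=|1+\theta-\theta/r|>1$ when $\theta>0$.

Put $a_m=x_m-r'x_{m-1}$ and $b_m=x_m-rx_{m-1}$. This change of variables is invertible, and

$$\bar v_m:=(1+\theta)x_m-\theta x_{m-1}=Aa_m+A'b_m$$

for constants $A'$ and $A=r^2/\{z(r-r')\}\ne0$. With $f_m=x_{m+1}-z\bar v_m$, every sequence satisfies

$$a_{m+1}=ra_m+f_m,\qquad b_{m+1}=r'b_m+f_m.\tag{8}$$

*A trapping region.* Fix $c_0\in(0,1)$ with $c_0|A'/A|\le1/8$. Choose $\eta>0$ so small that

$$|z-\rho|+3\eta/|A|\le\rho,\qquad c_0|r'|+2\eta\le c_0(1-2\eta),\qquad2\eta<\min(1/2,|r-1|).$$

For $L>2$, to be chosen later, let $\chi$ equal $1$ on $[0,1]$, $0$ on $[2,L]$ and $-1$ on $[2L,\infty)$, with linear interpolation. Define

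$$\Phi(v)=zv+\eta r\,\chi(|v/A|)\,v/A .$$

The map $w\mapsto\chi(|w|)w$ is 3-Lipschitz, so $\Phi$ has the required Lipschitz property.

Since $v_m-\bar v_m=(\theta_m-\theta)(x_m-x_{m-1})$, there is an $m_0$, independent of $L$, such that $m\ge m_0$ and $|b_m|\le c_0|a_m|$ imply

$$|v_m/A-a_m|\le|a_m|/4,\qquad|z(v_m-\bar v_m)|\le\eta|a_m|/4.$$

Take $\delta_0\le\eta/8$ and let

$$\mathcal T=\{(a,b):1/4\le|a|\le6L,\ |b|\le c_0|a|\}.$$

Suppose that $m\ge m_0$ and $(a_m,b_m)\in\mathcal T$. With $\chi_m=\chi(|v_m/A|)$, inequality (7) gives

$$|f_m-\eta r\chi_ma_m|\le\eta|a_m|,\qquad\text{and so}\qquad|f_m|\le2\eta|a_m|.$$

By (8), $|b_{m+1}|\le c_0|a_{m+1}|$, and $|a_{m+1}|/|a_m|$ lies in $[1/2,2]$. If $|a_m|\le1/2$, then $\chi_m=1$ and $|a_{m+1}|\ge|a_m|$. If $|a_m|\ge3L$, then $\chi_m=-1$ and $|a_{m+1}|\le|a_m|$. Hence the sequence stays in $\mathcal T$. It cannot converge there, because

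$$|a_{m+1}-a_m|\ge(|r-1|-2\eta)/4.$$

*Entering the region.* Consider the linear recursion $x_{m+1}=zv_m$ with $x_{-1}=x_0\ne0$. Choose $\zeta$ with $\zeta^2=z$ and $\operatorname{Im}\zeta>0$. The ratios $q_m=x_m/(\zeta x_{m-1})$ satisfy

$$q_1=\zeta,\qquad q_{m+1}=(1+\theta_m)\zeta-\theta_m/q_m.$$

By induction, $\operatorname{Im}q_m\ge\operatorname{Im}\zeta$ for $m\ge1$. In particular, no $x_m$ or $v_m$ vanishes.

The numbers $q=r/\zeta$ and $q'=r'/\zeta$ have product $\theta$ and sum $(1+\theta)\zeta$, and $|q|^2>\theta$. Taking imaginary parts of the sum gives $\operatorname{Im}q>0$, and thus $\operatorname{Im}q'\le0$. It follows that

$$|a_m|=|\zeta x_{m-1}|\,|q_m-q'|\ge|\zeta x_{m-1}|\operatorname{Im}\zeta.$$

Hence $|x_m|+|x_{m-1}|=O(|a_m|)$, and $f_m=z(v_m-\bar v_m)=o(|a_m|)$. Since $|r'|<|r|$, (8) gives $b_m/a_m\to0$.

Increase $m_0$ until $|b_{m_0}|<c_0|a_{m_0}|$. Next scale $x_0$ so that $|a_{m_0}|$ and all $|v_m/A|$ with $m<m_0$ exceed 2. Finally choose $L$ larger than all these numbers. Then $\Phi(v_m)=zv_m$ for $m<m_0$, so the exact orbit of $\Phi$ is interior to $\mathcal T$ at time $m_0$. By continuity, the same holds for every sequence satisfying (7) once $\delta_0$ is small enough. The initial segments and $\mathcal T$ are bounded, which gives $R_0$. ∎

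**Proof of Theorem 3.2(ii).** By (4), Lemma 4 applies. Identify $\mathbb C$ with $\mathbb R^2$, and let $U$ be a $3\times2$ matrix with $U^TU=I$ and $U^T\mathbf 1=0$. The map

$$F(w)=U\big\{x_0+U^Tw-\Phi(x_0+U^Tw/\rho)\big\}$$

is nonexpansive on $\mathbb R^3$. Apply Theorem 3.1 with $R=4R_0$ and $\delta=\delta_0/2$. Pad $U$ with zero rows, and choose data with

$$\Sigma=I-\rho UU^T,\qquad X^TY/n=u.$$

Such data exist because $\Sigma u=u$. They give $\sigma=1$, $B=\rho UU^T$, $c=u$ and condition number $\kappa$.

Start at $\beta^0=0$ and put $x_m=x_0+U^T\beta^m/\epsilon$. The argument of $S$ in (2) is

$$h=u+\epsilon\rho U(v_m-x_0).$$

If (7) has held so far, then $|v_m-x_0|\le4R_0$. So (3) and $U^T\mathbf 1=0$ give

$$|x_0+U^TS(h)/\epsilon-\Phi(v_m)|\le\delta_0/2.$$

By induction, (7) holds for all $m$, and the iterates do not converge. They are bounded because $\|S(h)\|\le\|h\|\le\|u\|+\epsilon R$.

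For stability, put $R_1=\|u\|+\epsilon R+1$. A sufficiently small perturbation changes the map $\beta\mapsto S(B\beta+c)$ by at most $\min(1,\epsilon\delta_0/2)$ on the ball of radius $3R_1$. The same induction then preserves both (7) and $\|\beta^m\|\le R_1$. ∎

Both parts extend to sweeps over Minkowski sums. Lemma 1 uses only convexity and the supports of the projections. For part (ii), the $l_\infty$ constraints play no role in (3). As $\xi_i\to0$, the projection onto the $i$th Minkowski sum tends to $P_{C_i}$ uniformly on bounded sets. So (3) holds for these sweeps as well.

**Proof of Corollary 3.3.** Use the preceding construction with $3/2<\kappa<\kappa_0$, with half the permitted error in (3). Enlarge the graph as follows, giving every new node $u$-coordinate zero.

For small $\lambda$, attach leaves to each control node until $\lambda\sqrt{d_i}$ is within $\lambda$ of its required radius. The projections at these leaves involve only zero coordinates. The clip at a control node has no effect, since $2\lambda\sqrt{d_i}>\|u_A\|+\epsilon R$ for small $\epsilon$ and $\lambda$.

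Next add nodes that form a clique together with all the value nodes. Make the clique so large that all its radii exceed $\|u\|+\epsilon R$. For small $\lambda$, (3) now holds with the stated radii, so the preceding proof applies to the enlarged graph.

The off-diagonal entries of $\Sigma^{-1}=I+(\kappa-1)UU^T$ are supported in the clique. Adding a small multiple of the adjacency matrix gives a precision matrix $\Omega$ whose graph is exactly $G$. Take independent rows from $N(0,\Omega^{-1})$, coefficient vector $\Omega u$, and independent Gaussian errors. By the strong law, $(X^TX/n,X^TY/n)\to(\Omega^{-1},u)$ almost surely. For a small enough multiple, this limit lies in the open set on which convergence fails. ∎

### A.5 Fixed Points and Hardness

Theorem 3.1 is local, so we must also exclude fixed points outside the region where (3) holds. Two further layers of clips achieve this.

Let $\gamma=1/(\kappa-1)\in(0,1)$ and $Q=[-1,1]^k$. Let $g:\mathbb R^k\to Q$ be Lipschitz, and choose $0<\eta<\gamma$ with $\gamma+\eta\operatorname{Lip}(g)\le1$. Then

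$$F=-(\gamma-\eta)P_Q-\eta g$$

is nonexpansive and satisfies $\|F(x)\|_\infty\le\gamma$. Moreover,

$$\gamma x+F(x)=(\gamma-\eta)(x-P_Qx)+\eta(x-g(x)),\tag{9}$$

and the two terms on the right never have opposite signs in any coordinate.

Apply Theorem 3.1 with $R=2\sqrt k$ and $\delta\le\gamma/2$. To each node $j\le k$, attach two leaves with $u$-coordinate zero. Visit the first before the original sweep, with both radii $1+2\epsilon$. Visit the second afterwards, with both radii $1+\epsilon(\gamma-t)$. For the enlarged sweep, define

$$\tilde F(x)=\epsilon^{-1}[T(u+\epsilon x)-u]_k+t\mathbf 1.$$

Take $\epsilon<1/(|t|+3)$. The final clips give $\tilde F_j(x)\le\gamma$ for every $x\in\mathbb R^k$. If all $x_j\ge-2$, the initial clips and (3) give

$$\|\tilde F(x)-F(x\wedge2)\|_\infty\le\delta,\tag{10}$$

where $x\wedge2$ is the coordinatewise minimum.

Let $\Sigma$ be diagonal, with first $k$ entries $1/\kappa$ and all others 1. Put $c=u-\rho\epsilon t\mathbf 1$. For any $\beta$, set $x=\rho([\beta]_k/\epsilon-t\mathbf 1)$. Then $B\beta+c=u+\epsilon x$. Since $1/\rho=1+\gamma$,

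$$[\beta-S(B\beta+c)]_k=\epsilon\{\gamma x+\tilde F(x)\}.\tag{11}$$

Conversely, every zero $x$ of $\gamma x+\tilde F(x)$ corresponds in this way to the fixed point $\beta=S(u+\epsilon x)$.

**Lemma 5.** *If $\|\beta-S(B\beta+c)\|_\infty\le\epsilon\delta$, then $\|x-g(x)\|_\infty\le2\delta/\eta$.*

*Proof.* By (11) and $\tilde F_j\le\gamma$, we have $\gamma x_j\ge-\gamma-\delta$. Thus (10) applies and gives $\gamma|x_j|\le\gamma+2\delta\le2\gamma$. Hence $x\wedge2=x$ and $\|\gamma x+F(x)\|_\infty\le2\delta$. The claim follows from (9). ∎

**Proof of Theorem 3.4(ii).** We may assume that $Z\subset[-1/2,1/2]^k$. Take a fine finite net $z_1,\dots,z_J$ of $Z$, and a small $r\le1/4$ such that the cubes of radius $2r$ about these points are disjoint. Choose a Lipschitz $g:\mathbb R^k\to Q$ that equals $z_i$ on the cube of radius $r$ about $z_i$, and equals $z_1$ outside the larger cubes. Take $\delta<\eta r$.

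By Lemma 5, every fixed point has $\|x-g(x)\|_\infty<2r$, so $x$ lies in one of the larger cubes. On the smaller cube about $z_i$, (9) and (10) show that the continuous map

$$x\mapsto x-\{\gamma x+\tilde F(x)\}/\eta$$

takes values within $\delta/\eta<r$ of $z_i$ in the maximum norm. Brouwer's theorem gives a zero of $\gamma x+\tilde F(x)$ in that cube. Refining the net and decreasing $r$ completes the proof. ∎

**Proof of Theorem 3.4(iii).** Given a Pure-Circuit instance on $k$ variables, put $g(x)=P_{[0,1]^k}(Ax+b)$. The entries of $Ax+b$ are:

- $3-5x_i-5x_j$ for the output of a NOR gate with inputs $i,j$;
- $5x_i-1$ and $5x_i-3$ for the outputs of a PURIFY gate with input $i$.

Suppose that $\|x-g(x)\|_\infty\le0.1$, so that all $x_i\ge-0.1$. Read $x_i\le0.1$ as 0, $x_i\ge0.9$ as 1, and other values as $\perp$. The NOR expression is at least 2 when both inputs read 0, and at most $-1$ when either reads 1. The first PURIFY output reads 1 when $x_i\ge0.4$, and the second reads 0 when $x_i\le0.6$. Both copy an input that reads 0 or 1. All gates are therefore satisfied.

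Since $\|A\|^2\le50k$, we may take

$$\eta=\min\{\gamma/2,(1-\gamma)/(50k)\},\qquad\delta=\eta/20,\qquad\varepsilon_0=\epsilon\delta.$$

By Lemma 5, any $\beta$ meeting this tolerance solves the instance. It remains to construct the sweep in polynomial time. By Lemma 3, it suffices to approximate $F$, up to an added constant, by a half-space product of polynomial length with polynomial offsets.

We have $F(x)=L_2P_D(L_1x)-\eta b$, where

$$L_1x=\big(\sqrt{\gamma-\eta}\,x,\ \sqrt\eta\,Ax\big),\qquad L_2(y,y')=-\sqrt{\gamma-\eta}\,y-\sqrt\eta\,y',$$

$$D=\sqrt{\gamma-\eta}\,Q\times\sqrt\eta\,\big([0,1]^k-b\big).$$

Both linear maps have norm at most 1, and $P_D$ is a product of $4k$ half-space projections. Pad either linear map with zeros to a $2k\times2k$ matrix $L$, and form its orthogonal Halmos dilation

$$O=\begin{pmatrix}L&(I-LL^T)^{1/2}\\(I-L^TL)^{1/2}&-L^T\end{pmatrix}.$$

Let $\omega=\pi/(2N)$, and consider the subspaces

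$$W_\phi=\{(y\cos\phi,\ Oy\sin\phi):y\in\mathbb R^{4k}\},\qquad\phi=\omega,2\omega,\dots,\pi/2.$$

Projecting $(y,0)$ onto them in turn gives $(\cos\omega)^N(0,Oy)$. The same procedure, with $I$ in place of $O$ and the blocks exchanged, then gives $(\cos\omega)^{2N}(Oy,0)$. For $y=(x,0)$, the first $2k$ coordinates differ from $Lx$ by at most $\pi^2\|x\|/(4N)$.

Each $P_{W_\phi}$ is the product of the $4k$ hyperplane projections with orthonormal normals $(-e_j\sin\phi,\ Oe_j\cos\phi)$. These normals can be computed to inverse-polynomial accuracy in polynomial time. Taking $N$ polynomial in $k$, and using separate auxiliary coordinates for $L_1$ and $L_2$, gives the required product. ∎
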